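# Minimax linear regression under latent group heterogeneity with arbitrary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang (2026) estimate the coefficients of a linear regression whose intercept and Gaussian error variance are constant on unknown consecutive groups. Their large-sample theory requires i.i.d. regressors and group sizes divisible by a known window length. We determine what can be achieved when both conditions are dropped. We allow any fixed design, at most $k$ groups of any sizes, unrestricted intercepts, and variances in a known interval. The minimax error of every linear combination of the coefficients is bounded below by an explicit functional of the Haar coefficients of the design. Under a rank condition, which is not needed for a single regressor, one estimator attains this functional up to constant factors in the error and in $k$. These factors depend only on the number of regressors and the ratio of the variance bounds, so no logarithm is lost. As an application we obtain exact rates for persistent Gaussian regressors. For a random walk, with variance uncertainty and $k\le cn$, the rate is $k/\{n\log^{3/2}(e\min(k,n/k))\}$.

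## 1 Introduction

In a long series, the baseline level and the noise level often shift at unrecorded times. Li and Yang (2026) model this by a linear regression whose intercept and error variance are constant on $k$ latent groups. Their EMMB estimator removes a separate mean from each window of $n_0$ observations. They prove that it is $\sqrt n$-consistent when the regressors are i.i.d. and every group size is a multiple of $n_0$. The divisibility condition confines the change points to a known grid. The i.i.d. condition excludes trends, indicators of seasons and persistent weather variables, and regressors of the last two kinds appear in their application. It is therefore natural to ask how well the coefficients can be estimated for a given design when the change points may lie anywhere.

Existing theory does not answer this question. Bai and Perron (1998) estimate common coefficients with a fixed number of breaks. With many change points, attention has gone to the step function (Gao, Han and Zhang, 2020), the locations (Pein, Sieling and Munk, 2017) and the noise variance (Hao, Niu and Xiao, 2021). For convex parameter sets, the minimax error of a linear functional is given by a modulus of continuity (Donoho, 1994). Step functions with $k$ pieces do not form a convex set, and for unions of convex sets the general bounds of Cai and Low (2004) leave a gap that grows with the number of sets.

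The closest work concerns outliers. Gannaz (2007) observed that the wavelet coefficients of a nuisance function can be treated as outliers. Kotekal and Gao (2024), building on the Fourier methods of Cai and Jin (2010), found the minimax rate for a normal location parameter when $k$ observations have shifted means. Diakonikolas et al. (2026) study regression with clean random covariates and contaminated responses. Our problem differs in three ways. The design is arbitrary. A change point disturbs a coefficient at every scale, whereas an outlier disturbs one observation. Finally, the variance may change along with the mean.

We characterize the minimax error for arbitrary fixed designs, up to constant factors in the error and in $k$, assuming Gaussian errors with known variance bounds (Theorems 1 and 2). With several regressors the upper bound needs a rank condition. The characterization also identifies the effect of variance uncertainty: on an interval $I$, the characteristic function of the data is useful only up to frequency $\sqrt{\log|I|}$.

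The lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with the contamination identity of Chen, Gao and Ren (2018). The upper bound uses a tournament of tests (Birgé, 2006) and a variant of the radial isotropic position of Forster (2002). Its main new ingredient is a multiscale statistic whose bias is bounded by a constant per change point, however many scales are disturbed.

Section 2 gives the model, the design functional and the estimator. Section 3 states the bounds, Section 4 evaluates them in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model setup

We observe
$$y_i=\mathbf x_i^\top\beta+\nu_i+\varepsilon_i,\qquad 1\le i\le n,$$
where the $n\times p$ matrix $X$ with rows $\mathbf x_i^\top$ is fixed and the $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ are independent. An index $i$ is a *change point* if $(\nu_i,\sigma_i)\ne(\nu_{i+1},\sigma_{i+1})$. For an interval $B$ of indices, $q_B$ is the number of change points $i$ with $i,i+1\in B$.

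**Assumption 1.** The pair $(\nu,\sigma)$ belongs to the set $\Theta_k$ of elements of $\mathbb R^n\times[\underline\sigma,\overline\sigma]^n$ with at most $k-1$ change points. Here $1\le k\le n$, and the bounds $0<\underline\sigma\le\overline\sigma$ are known.

We speak of *variance uncertainty* if $\underline\sigma<\overline\sigma$ and of *known variance* otherwise. For $\ell\in\mathbb R^p$, the minimax error is
$$R_k(\ell)=\inf_{\hat L}\ \sup_{\beta\in\mathbb R^p,\ (\nu,\sigma)\in\Theta_k}\big\{\mathbb E(\hat L-\ell^\top\beta)^2\big\}^{1/2}.$$
A random design is conditioned upon, so the intercept is allowed to depend on it.

For disjoint nonempty intervals $B,B'$, define the unit vector
$$h(B,B')=\Big(\frac1{|B|}+\frac1{|B'|}\Big)^{-1/2}\Big(\frac{\mathbf 1_B}{|B|}-\frac{\mathbf 1_{B'}}{|B'|}\Big).$$
An interval $I$ with $|I|\ge2$ splits into its first $\lfloor|I|/2\rfloor$ points $I^-$ and the remaining points $I^+$. Put $h_I=h(I^-,I^+)$ and $f[I]=\langle h_I,f\rangle$ for $f\in\mathbb R^n$.

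A *window* is any interval $J\subset\{1,\dots,n\}$. Splitting $J$ repeatedly gives a tree $\mathcal T(J)$, whose *nodes* are the resulting intervals with at least two points, including $J$ itself if $|J|\ge2$. A node is between $3/2$ and $3$ times as long as either of its halves. The Haar vectors $h_I$, $I\in\mathcal T(J)$, are an orthonormal basis of the vectors supported on $J$ with sum zero.

**Definition 1 (design functional).** Let $\Lambda_I=|I|$ under variance uncertainty and $\Lambda_I=\infty$ under known variance. For an integer $K\ge1$, put
$$N_{J,K}(f)=\max\Big\{\sum_{I\in\mathcal T(J)}\sqrt{\log(1+b_I)}\,|f[I]|\ :\ 0\le b_I\le\Lambda_I,\ \sum_I b_I\le K\Big\},$$
$$D_K(f)=\max_{J_1,\dots,J_K\text{ disjoint}}\ \min_{1\le j\le K}N_{J_j,K}(f),\qquad \rho_K(\ell)=\sup\{\ell^\top u: D_K(Xu)\le1\}.$$
We set $N_{J,K}=0$ if $|J|=1$, and $D_K=0$ if $K>n$.

Each $N_{J,K}$ is a seminorm, and $\rho_K(1)=1/D_K(x)$ for a single regressor $x$. Since $\log(1+b)\le\lambda\log(1+b/\lambda)$ for $\lambda\ge1$,
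$$\sum_I\sqrt{\log(1+b_I)}\,|f[I]|\le\sqrt\lambda\,N_{J,K}(f)\quad\text{if }0\le b_I\le\lambda\Lambda_I\text{ and }\sum_Ib_I\le\lambda K.\tag{1}$$

**Remark 1.** Deconvolving a Haar coefficient at frequency $v$ costs a variance of about $e^{v^2}-1$. Thus $N_{J,K}$ is the sensitivity to $f$ that a variance budget $K$ can buy in the window $J$. Variance uncertainty enters the definition only through the cap $b_I\le|I|$.

### 2.2 Our approach

Let $\delta$ be a small absolute constant and $A_0$ a large absolute integer, both fixed in the Appendix. Put $M=A_0k$, $A=3A_0$ and $K=Apk$. We use the following form of the full-rank condition.

**Assumption 2.** $D_{Apk}(Xu)>0$ for all $u\ne0$.

**Step 1. A statistic for one window.** Let $N_{J,K}(f)=1$, and let $(b_I^0)$ attain the maximum in Definition 1. With dist denoting distance in the tree, set
$$b_I=\max_{I'}4^{-\operatorname{dist}(I,I')}b^0_{I'},\qquad v_I=\sqrt{\log(1+b_I)},$$
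$$\omega_I=\delta\sqrt{\log(256+b_I)},\qquad a_I=\operatorname{sign}(f[I])\,\delta v_I/\omega_I .$$

Let $L_I$ and $R_I$ be the intervals of length $\lfloor|I|/2\rfloor$ immediately to the left and right of $I$. If $I$ contains neither endpoint of $J$, put $\tilde h_I=h(L_I,R_I)$ and $I^*=L_I\cup I\cup R_I$. Otherwise put $\tilde h_I=0$ and $I^*=I$.

The statistic will be applied to data rescaled to have variances at most one. For an interval $B$ let
$$\hat\sigma_B^2=\min\Big\{1,\ \frac1{|B|}\sum_{i:\ i,i+1\in B}\min\big(\tfrac12(y_{i+1}-y_i)^2,\ |B|^{1/2}\big)\Big\}.$$
For $h=h(B,B')$, estimate $V(h)=\operatorname{Var}\langle h,y\rangle$ by
$$\hat V(h)=\frac{|B'|\hat\sigma^2_B+|B|\hat\sigma^2_{B'}}{|B|+|B'|}.$$
Under known variance use $\hat V=V$ instead. Define $G_I(0)=1$ and
$$G_I(h)=\int_0^1\exp\big\{\mathrm it\omega_I\langle h,y\rangle+\tfrac12t^2\omega_I^2\hat V(h)\big\}\,dt,$$
$$F_I=\operatorname{Im}G_I(h_I)\cdot\operatorname{Re}G_I(\tilde h_I),\qquad F_{J,f}(y)=\sum_{I\in\mathcal T(J)}a_IF_I .$$
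The first factor of $F_I$ is nearly linear for a small Haar coefficient and decays for a large one. The second damps the node when the levels on its two sides differ.

**Step 2. A test between two candidates.** The next lemma supplies the windows.

**Lemma 1.** Under Assumption 2 there is a Euclidean norm $\|\cdot\|_*$ on $\mathbb R^p$ with the following properties.

(a) $D_K(Xu)\le\sqrt{2p}\,\|u\|_*$ for all $u$.

(b) For each $u\ne0$ there are $M$ disjoint windows $J$ on which
$$N_{J,K}(Xu)\ge\frac{\|u\|_*}{\sqrt{2p}}\qquad\text{and}\qquad\frac{N_{J,K}(Xw)}{\|w\|_*}\le\sqrt2\,p\,\frac{N_{J,K}(Xu)}{\|u\|_*}\quad\text{for all }w\ne0 .$$

Given distinct $\gamma,\gamma'\in\mathbb R^p$, listed in a fixed order, put $u=(\gamma-\gamma')/2$. Take the windows from (b), write $N_J=N_{J,K}(Xu)$, and compute
$$T=\sum_JF_{J,\,Xu/N_J}\Big(\frac{y-X(\gamma+\gamma')/2}{N_J}\Big).$$
The winner is $\gamma$ if $T>0$, and $\gamma'$ otherwise.

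**Step 3. A tournament.** Use coordinates that are orthonormal for $\|\cdot\|_*$. For $j\ge0$ let $r_j=2^j\sqrt{8p}\,\overline\sigma$ and $\Gamma_j=\{r_j/(46p^{3/2})\}\mathbb Z^p$, and let $\Pi_j$ round each coordinate down to $\Gamma_j$. At level $j$, test all pairs in $\Gamma_j$ whose distance lies in $[r_j,5r_j]$.

For $\gamma\in\Gamma_0$, let $j(\gamma)\le\infty$ be the least $j_0\ge0$ such that $\Pi_j\gamma$ wins all its tests at every level $j\ge j_0$. The estimator $\hat\beta$ is the first minimizer of $j(\gamma)$ in a fixed enumeration of $\Gamma_0$. Its purpose is to show that the lower bound is attained, and we make no claim of computational efficiency.

## 3 Theory

### 3.1 The lower bound

Put $\tau=(\overline\sigma^2-\underline\sigma^2)^{1/2}$ under variance uncertainty and $\tau=\overline\sigma$ under known variance. We first hide a shift in a single Haar coefficient.

**Lemma 2.** For every $a\in\mathbb R$ and integer $L\ge1$ there are probability measures $\pi^0,\pi^1$ on $\mathbb R$, each with mass at most $8|a|\sqrt L$ outside $\{0\}$, such that
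$$\chi^2\big(\pi^1*\mathcal N(a,1)\ \big\|\ \pi^0*\mathcal N(0,1)\big)\le36a^2e^{-L}.$$

Under variance uncertainty, the remaining discrepancy can be removed exactly by occasionally giving each point of $I$ its own group. This uses about $|I|$ change points and becomes affordable when $L$ is of order $\log|I|$, which explains the cap in Definition 1.

**Proposition 1.** Under Assumption 1, let $\mathcal P$ be a partition of $\{1,\dots,n\}$ into at most $(k+1)/2$ windows. If
$$\frac1k\sum_{J\in\mathcal P}N_{J,k}(Xu)^2\le c_0^2\tau^2,\qquad c_0=10^{-4},$$
then $R_k(\ell)\ge|\ell^\top u|/4$ for all $\ell$.

**Theorem 1 (Lower bound).** Under Assumption 1, for every design $X$ and every $\ell\in\mathbb R^p$,
$$R_k(\ell)\ge10^{-5}\,\tau\,\rho_{\lceil k/4\rceil}(\ell).$$

### 3.2 Theoretical properties of $\hat\beta$

Let $\psi(t)=\min(|t|,1/|t|)$ and $\varphi(t)=\min(1,1/|t|)$, with $\psi(0)=0$ and $\varphi(0)=1$. The following deterministic bound is the reason that no logarithm is lost.

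**Lemma 3.** Let $\omega_I>0$, $I\in\mathcal T(J)$, be such that $\omega_I^2$ changes by a factor of at most $5/4$ between a node and its parent. If $\nu$ has $q$ jumps inside $J$, then
$$\sum_{I\in\mathcal T(J)}\psi(\omega_I\nu[I])\,\varphi(\omega_I\langle\tilde h_I,\nu\rangle)\le Cq$$
for an absolute constant $C$.

**Proposition 2.** There are absolute constants $\delta,c_1,C_1>0$ with the following property. Suppose $N_{J,K}(f)=1$ and $N_{J,K}(\mu-f)\le1/16$. Let $y_i\sim\mathcal N(\mu_i+\nu_i,\sigma_i^2)$ be independent with $\sigma_i\le1$; under known variance, the $\sigma_i$ equal a known constant. Then:

(a) $F_{J,f}$ is an odd, $C_1\sqrt K$-Lipschitz function of $(y_i)_{i\in J}$;

(b) $\mathbb EF_{J,f}(y)\ge c_1$ if $q_J=0$;

(c) $|\mathbb EF_{J,f}(y)|\le C_1(1+q_J)$ in all cases.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for every $t\ge1$, with probability at least $1-e^{-t^2}$,
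$$|\ell^\top(\hat\beta-\beta)|\le C_p\,t\,\overline\sigma\,\rho_{Apk}(\ell)\qquad\text{for all }\ell\in\mathbb R^p .$$
Here $A$ is absolute and $C_p$ depends only on $p$. Consequently, after enlarging $C_p$,
$$10^{-5}\,\tau\,\rho_{\lceil k/4\rceil}(\ell)\ \le\ R_k(\ell)\ \le\ C_p\,\overline\sigma\,\rho_{Apk}(\ell).\tag{2}$$

For $p=1$ and $\ell=1$, the right side of (2) is infinite when Assumption 2 fails. In that setting (2) therefore holds for every design.

**Remark 2.** For irregular designs the error can be very sensitive to $k$, so the two sides of (2) need not be comparable. A regressor with at most $2k-2$ jumps is a difference of two admissible intercepts, and its coefficient is not identified. For example, a heating indicator that switches twice a year for five years has no identified coefficient over $\Theta_k$ once $k\ge6$. Identification must then come from a restriction on the change points, such as the divisibility condition.

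### 3.3 Extension to an unknown number of groups

The method of Lepski (1990) removes the need to know $k$, at the cost of an iterated logarithm.

**Corollary 1.** Fix $\ell$ and $\epsilon\in(0,1)$. There is an estimator $\hat L$, not depending on $k$, with the following property. Let $k'$ be the power of two in $[k,2k)$. If Assumption 1 holds with $k$ and Assumption 2 holds with $k'$, then with probability at least $1-\epsilon$,
$$|\hat L-\ell^\top\beta|\le C_p\,\overline\sigma\,\rho_{Apk'}(\ell)\sqrt{\log\{\log(8k)/\epsilon\}} .$$

## 4 Examples

Let $p=1$. We say that a Gaussian vector $x$, possibly degenerate or uncentred, has *order* $\alpha\ge0$ if $\mathbb E\,x[I]^2\asymp|I|^{2\alpha}$ uniformly over intervals with $|I|\ge2$. Independent identically distributed normal regressors have order $0$. A Gaussian random walk has order $1$, and the trend $x_i=i$ has order $3/2$. Sampled fractional Brownian motion with Hurst index $H$ has order $H+1/2$.

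**Corollary 2.** Suppose that Assumption 1 holds, $x$ has order $\alpha\ne1/2$, and $k\le n/(4A)$. Put $m=n/k$ and $r=\min(k,m)$. For each $\epsilon>0$, with probability at least $1-\epsilon$ over $x$, we have $R_k(1)\asymp1/d$, with $d$ given in Table 1. The implied constants depend only on $\epsilon,\alpha,\underline\sigma,\overline\sigma$ and the constants in the definition of order.

**Table 1.** The reciprocal $d$ of the minimax rate.

| Order | Variance uncertainty | Known variance |
|---|---|---|
| $0\le\alpha<1/2$ | $\sqrt{mr}$ | $\sqrt{mr\log(ek/r)}$ |
| $1/2<\alpha<1$ | $m^\alpha r^{1-\alpha}$ | $m^\alpha r^{1-\alpha}\sqrt{\log(ek/r)}$ |
| $\alpha=1$ | $m\log^{3/2}(er)$ | $m\log(er)\sqrt{\log(ek)}$ |
| $\alpha>1$ | $m^\alpha\sqrt{\log(er)}$ | $m^\alpha\sqrt{\log(ek)}$ |

The upper right entry has the same form as the location rate of Kotekal and Gao (2024). In the first row, the rate $n^{-1/2}$ is attainable exactly when $k=O(\sqrt n)$. This does not conflict with Li and Yang (2026), since our change points are unrestricted and our intercept may depend on the regressor.

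With $k$ known groups of equal size and $\alpha>1/2$, the within-group sum of squares of $x$ has mean of order $km^{2\alpha}$, so pooling the groups gains a factor $\sqrt k$. With latent groups and variance uncertainty, the gain is $r^{1-\alpha}$ for $1/2<\alpha<1$ and only logarithmic for $\alpha\ge1$. In particular, once $k\ge\sqrt n$, the first two rows both give the rate $k/n$. Persistence short of a unit root then brings no improvement.

The trend shows both how much EMMB can be improved and how much it owes to the divisibility condition. Under that condition, with $n_0$ fixed, its closed form gives a standard deviation of order $n^{-1/2}$. Let $k\asymp n^\kappa$. For $\kappa<2/3$, our estimator is better by a power of $n$ and does not need the condition. For $2/3<\kappa<1$, every estimator is worse by a power of $n$ once the condition is dropped.

## 5 Conclusion

We have characterized the minimax error of regression coefficients under latent changes in intercept and Gaussian error variance. The characterization covers every fixed design satisfying the rank condition, up to constant factors in the error and in the number of groups. The lower bound needs no rank condition.

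Our priors may use very short groups and do not keep the intercept in a prescribed range. A minimum group size or a known range therefore defines a different problem. Sharp dependence on a growing number of regressors, and an efficient algorithm, also remain open.

## Appendix A. Proofs

Unless stated otherwise, $c$ and $C$ denote absolute positive constants. We use two facts about $\mathcal T(J)$.

**(G1)** If $I\subset I'$ are nodes and $I$ contains neither endpoint of $I'$, then $L_I,R_I\subset I'$. Indeed, on each side of $I$ and inside $I'$ lies the sibling of a node containing $I$, and this sibling has at least $|I|-1$ points. In particular, $I^*\subset J$ always.

**(G2)** Call the nodes with $2^j\le|I|<2^{j+1}$ the $j$th *size class*. An interval of length $O(2^j)$ meets $I^*$ for only $O(1)$ nodes of this class. Indeed, these nodes lie within distance $O(2^j)$ of the interval, and no point belongs to more than two of them.

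### Proof of Lemma 1

By John's theorem, applied modulo the kernel of the seminorm, there are positive semidefinite matrices $Q_J$ with
$$u^\top Q_Ju\le N_{J,K}(Xu)^2\le p\,u^\top Q_Ju .$$
For a symmetric matrix $H$, put $Q_J^H=e^HQ_Je^H$. For each set of windows, fix a disjoint subfamily of maximum cardinality. Let $\mathcal F(H,s)$ be the subfamily chosen for $\{J:\operatorname{tr}Q_J^H\ge s\}$, and define
$$\Psi(H)=\int_1^2\sum_{J\in\mathcal F(H,s)}\frac{Q_J^H}{\operatorname{tr}Q_J^H}\,ds .$$
This map is bounded. It is also continuous: at a given $H$, the family $\mathcal F(\cdot,s)$ is locally constant for all but finitely many $s$. For $\lambda>0$, Brouwer's theorem applied to $H\mapsto(2M\,\mathrm{Id}-\Psi(H))/\lambda$ gives $H_\lambda$ with
$$\Psi(H_\lambda)=2M\,\mathrm{Id}-\lambda H_\lambda .$$

If $\xi$ is a unit eigenvector of $H_\lambda$ with eigenvalue $\eta\le0$, then
$$2M\le\xi^\top\Psi(H_\lambda)\xi\le ne^{2\eta}\max_J\|Q_J\| .$$
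The eigenvalues are thus bounded below uniformly in $\lambda$. For small $\lambda$ it follows that
$$|\mathcal F(H_\lambda,2)|\le\operatorname{tr}\Psi(H_\lambda)<3pM=K .$$
Among any $K$ disjoint windows, one therefore has $\operatorname{tr}Q_J^{H_\lambda}<2$. Hence
$$D_K(Xu)\le\sqrt{2p}\,\|e^{-H_\lambda}u\|\qquad\text{for all }u.$$
The left side is continuous and, by Assumption 2, positive on the unit sphere. So the eigenvalues of $H_\lambda$ are also bounded above. Along a subsequence $\lambda\to0$ we obtain a limit $H$ with $\Psi(H)=2M\,\mathrm{Id}$. The norm $\|u\|_*=\|e^{-H}u\|$ satisfies (a).

For (b), let $\|u\|_*=1$ and $\zeta_J=u^\top Q_Ju/\operatorname{tr}Q_J^H\in[0,1]$. Then
$$\int_1^2\sum_{J\in\mathcal F(H,s)}\Big(\zeta_J-\frac1{2p}\Big)ds=2M-M=M .$$
For some $s$, at least $M$ windows of $\mathcal F(H,s)$ therefore have $\zeta_J>1/(2p)$. On these windows,
$$\operatorname{tr}Q_J^H\ge1,\qquad N_{J,K}(Xu)^2\ge\frac{\operatorname{tr}Q_J^H}{2p},\qquad N_{J,K}(Xw)^2\le p\,(\operatorname{tr}Q_J^H)\,\|w\|_*^2 .$$
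This gives (b). ∎

### Proof of Lemma 2

Let $R=\sqrt L/4$. If $|a|>R/2$, then $8|a|\sqrt L>1$ and we take $\pi^1=\delta_{-a}$, $\pi^0=\delta_0$.

Suppose $|a|\le R/2$. For polynomials $P$ of degree at most $L$, Bernstein's inequality states that $|P'(t)|\le L(R^2-t^2)^{-1/2}\sup_{[-R,R]}|P|$. Hence
$$|P(a)-P(0)|\le8|a|\sqrt L\sup_{[-R,R]}|P| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-R,R]$, of total variation at most $8|a|\sqrt L$, with $\int P\,d\lambda=P(a)-P(0)$ for these $P$. Its positive and negative parts have a common mass $\epsilon\le4|a|\sqrt L$. Define $\pi^0,\pi^1$ by
$$\pi^0=\frac{\delta_0+\lambda^+}{1+\epsilon},\qquad\delta_a*\pi^1=\frac{\delta_a+\lambda^-}{1+\epsilon}.$$

The moments $m_j$ of $\zeta=\delta_a-\delta_0-\lambda$ vanish for $j\le L$, and $|m_j|\le12|a|\sqrt L\,R^j$ for $j>L$. Let $\phi$ be the standard normal density. Since $\pi^0*\phi\ge\phi/(1+\epsilon)$, the divergence is at most
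$$\int\frac{(\zeta*\phi)^2}{\phi}=\iint e^{st}\,d\zeta(s)\,d\zeta(t)=\sum_{j>L}\frac{m_j^2}{j!}\le144a^2L\sum_{j>L}\Big(\frac e{16}\Big)^j .$$
The last expression is at most $36a^2L5^{-L}\le36a^2e^{-L}$. ∎

### Proof of Proposition 1

Rescale so that $\tau=1$. Write $f=Xu=g+\sum_If[I]h_I$, where $g$ is constant on each $J\in\mathcal P$ and $I$ ranges over the nodes of all the trees $\mathcal T(J)$, $J\in\mathcal P$.

*Budgets.* Put
$$s_I=|f[I]|,\qquad b_I=\min\{(ks_I)^2,(ks_I)^{1/2},\Lambda_I\},\qquad v_I=\sqrt{\log(1+b_I)} .$$
If $ks_I\le1$, then $b_I=(ks_I)^2$ and $v_I\ge ks_I/2$. Otherwise $1\le b_I\le ks_I$ and $v_I^2\ge\log2$. In both cases $b_I\le2ks_Iv_I$.

Let $S_J=\sum_{I\in\mathcal T(J)}s_Iv_I$. By (1), $S_J\le N_{J,k}(f)\max(1,\sqrt{2S_J})$, so $S_J\le N_{J,k}(f)+2N_{J,k}(f)^2$. By Cauchy–Schwarz,
$$S:=\sum_{J\in\mathcal P}S_J\le3c_0k .$$

*One node.* We choose measures $\pi_I^j$ for $j=0,1$ and put $P_I^j=\pi_I^j*\mathcal N(jf[I],1)$.

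If $ks_I\le1$, take $\pi_I^j=\delta_0$. Then $\mathrm{KL}(P_I^1\|P_I^0)=s_I^2/2\le s_Iv_I/k$.

Otherwise apply Lemma 2 with $a=f[I]$ and $L=\lceil2v_I^2\rceil\le4v_I^2$. Each $\pi_I^j$ has mass at most $16s_Iv_I$ outside zero, and
$$\chi^2(P_I^1\|P_I^0)\le36s_I^2/(1+b_I)^2 .$$
If $b_I=(ks_I)^{1/2}$, this gives $\mathrm{KL}(P_I^1\|P_I^0)\le72s_Iv_I/k$.

Call the remaining nodes *saturated*. They have $b_I=|I|$ and occur only under variance uncertainty. For such a node,
$$\epsilon_I:=\mathrm{TV}(P_I^1,P_I^0)\le\tfrac12\sqrt{\chi^2}\le6s_Iv_I/(1+|I|).$$
Choose probability measures $Q_I^j$ with $\epsilon_IQ_I^j=(P_I^{1-j}-P_I^j)^+$. Then
$$P_I^1+\epsilon_IQ_I^1=P_I^0+\epsilon_IQ_I^0.\tag{3}$$

*The priors.* Under hypothesis $j$, set $\beta=ju$ and draw the following independently:

- a vector $W\sim\mathcal N(0,\mathrm{Id}_n)$;
- for each node, $\xi_I\sim\pi_I^j$;
- for each saturated node, $\xi_I'\sim Q_I^j$, and a mark that is present with probability $\epsilon_I/(1+\epsilon_I)$.

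Put $\theta_I=\xi_I'-jf[I]-W[I]$ for marked nodes and $\theta_I=\xi_I$ for all others. Let $U$ be the union of the marked nodes, and define
$$\nu=-jg+\sum_I\theta_Ih_I+W\mathbf 1_U,\qquad\sigma_i=\begin{cases}\underline\sigma,&i\in U,\\ \overline\sigma,&i\notin U.\end{cases}$$

This parameter is a function of the marks, $\xi$, $\xi'$ and $W\mathbf 1_U$. Given these variables, the coordinates of $W$ outside $U$ remain independent standard normal. Let $Z\sim\mathcal N(0,(\overline\sigma^2-1)\mathrm{Id}_n)$ be independent of everything else. Then $W\mathbf 1_{U^c}+Z$ has the conditional law required of the errors. So $y$ has the marginal law of
$$\Big\{\sum_I(jf[I]+\theta_I)h_I+W\Big\}+Z .$$

The Haar coefficients of the vector in braces are independent. At an unsaturated node the coefficient has law $P_I^j$. At a saturated node its law does not depend on $j$, by (3). The component orthogonal to all $h_I$ is independent of these coefficients, and its law does not depend on $j$ either. The Kullback–Leibler divergence between the two laws of $y$ is therefore at most $72S/k$.

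*Support.* In addition to the at most $(k-1)/2$ boundaries of $\mathcal P$, the number of change points is at most
$$3\,\#\{I:\xi_I\ne0\}+\sum_{I\text{ marked}}(|I|+1).$$
This integer has mean at most $54S$, and it must be at least $k/2$ if $(\nu,\sigma)\notin\Theta_k$. Conditioning a prior on $\Theta_k$ thus changes the law of $y$ by at most $108S/k$ in total variation.

By Pinsker's inequality, the two conditioned laws are within $\sqrt{108c_0}+648c_0<1/2$ in total variation. Under one of them, any given estimator errs by at least $|\ell^\top u|/2$ with probability at least $1/4$. ∎

### Proof of Theorem 1

In this proof let $K=\lceil k/4\rceil$, and suppose $D_K(Xu)\le c_0\tau/2$. Starting from the first index, take the shortest window with $N_{J,K}(Xu)>c_0\tau/2$. Repeat from the next index for as long as such a window exists. By the definition of $D_K$, at most $K-1$ windows are found.

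Split the last point off each of them, and add the final remainder if it is nonempty. This gives a partition into at most $2K-1\le(k+1)/2$ windows, each with $N_{J,K}(Xu)\le c_0\tau/2$. By (1), $N_{J,k}\le2N_{J,K}$. Proposition 1 now gives $R_k(\ell)\ge|\ell^\top u|/4$. Taking the supremum over $u$ yields $R_k(\ell)\ge c_0\tau\rho_K(\ell)/8$. ∎

### Proof of Lemma 3

Nodes containing no jump contribute zero. The sets of jumps contained in the other nodes are pairwise nested or disjoint, so there are at most $2q$ distinct sets. The nodes with a given set form a chain $I_1\supset\dots\supset I_r$, each a child of the previous one. It suffices to bound the contribution of one chain by a constant.

Write $l_t=|I_t|$ and $\omega_t=\omega_{I_t}$. At each step, $\omega_t^2l_t$ decreases and $\omega_t^2/l_t$ increases, both by a factor of at least $6/5$. Summing geometric series gives, for every $z\ge0$,
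$$\sum_t\psi(z\omega_tl_t^{1/2})+\sum_t\psi(z\omega_tl_t^{-1/2})\le C.\tag{4}$$

Let $c_-$ and $c_+$ be the values of $\nu$ at the two endpoints of $I_r$. Within $I_1$, $\nu$ equals $c_-$ to the left of $I_r$ and $c_+$ to its right. For $t<r$, therefore,
$$|\nu[I_t]|=\kappa_t\,|\bar\nu_{I_{t+1}}-c_t|,\qquad\kappa_t\asymp l_t^{1/2},$$
where $\bar\nu_{I_{t+1}}$ is the average of $\nu$ over $I_{t+1}$ and $c_t\in\{c_-,c_+\}$ is its value on the other half of $I_t$.

The nodes containing an endpoint of $I_1$ form an initial part $I_1,\dots,I_s$ of the chain, and they share one such endpoint. For $t<s$, neither $c_t$ nor $\sum_{i\in I_{t+1}}(\nu_i-c_t)$ depends on $t$. Hence $|\nu[I_t]|\asymp z\,l_t^{-1/2}$ for a fixed $z$, and (4) bounds the sum of these terms. The terms $t=s$ and $t=r$ are each at most one.

Now let $s<t<r$. Put $\Delta=|c_+-c_-|$ and $S=\sum_{i\in I_r}(\nu_i-c_-)$. The average $\bar\nu_{I_{t+1}}$ equals $S/l_{t+1}$ plus a convex combination of $c_-$ and $c_+$. Since $\psi$ is $1$-Lipschitz and at most one,
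$$\psi(\omega_t\nu[I_t])\le C\psi(|S|\omega_tl_t^{-1/2})+C\min(1,\Delta\omega_tl_t^{1/2}).$$
By (G1), $\nu$ equals $c_-$ on $L_{I_t}$ and $c_+$ on $R_{I_t}$, so $|\langle\tilde h_{I_t},\nu\rangle|\asymp\Delta l_t^{1/2}$. Because $\min(1,|z|)\varphi(z)=\psi(z)$, the $t$th term is at most
$$C\psi(|S|\omega_tl_t^{-1/2})+C\psi(\Delta\omega_tl_t^{1/2}).$$
Another application of (4) finishes the proof. ∎

### Proof of Proposition 2

Write $N=N_{J,K}$ and $F=F_{J,f}$, and note that $N(\mu)\le2$. Assume $\delta^2\le1/8$. The constants $C$ below do not depend on $\delta$.

*Weights.* At most $3\cdot2^{j-1}$ nodes lie at distance $j\ge1$ from a given node, so $\sum_Ib_I\le3K$. Adjacent nodes differ in length by a factor of at most $3$, so $b_I^0\le b_I\le\Lambda_I$. Their budgets differ by a factor of at most $4$, so $(\omega_I)$ satisfies the hypothesis of Lemma 3. By (1),
$$\sum_Iv_I|f[I]|\ge1,\qquad\sum_Iv_I|w[I]|\le\sqrt3\,N(w)\quad\text{for all }w.\tag{5}$$
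Since $a_I^2\le\min(1,b_I)$ and $e^{4\omega_I^2}\le(256+b_I)^{1/2}$,
$$\sum_Ia_I^2e^{4\omega_I^2}\le CK.\tag{6}$$

*Size of $\mu$.* Let $z$ be a unit vector supported on $J$ with sum zero, and let $\lambda>1$. By convexity, the budgets $b'_{I'}=\lambda^{z[I']^2}-1$ are at most $\lambda z[I']^2$. They satisfy
$$\sqrt{\log\lambda}\,|\langle z,\mu\rangle|\le\sum_{I'}\sqrt{\log(1+b'_{I'})}\,|\mu[I']| .$$
Taking $\lambda=2$ and using (1) shows that $\sum_{i\in J}(\mu_i-\bar\mu_J)^2\le C$.

Next take $\lambda=256+b_I$, with $z=h_I$ or a nonzero $z=\tilde h_I$. Then $z[I']^2\le|I'|\,\|z\|_\infty^2\le3|I'|/|I|$. Hence $b'_{I'}\le C\Lambda_{I'}$ and $\sum_{I'}b'_{I'}\le CK$, and (1) gives
$$\omega_I|\mu[I]|+\omega_I|\langle\tilde h_I,\mu\rangle|\le C\delta.\tag{7}$$

*Variance estimates.* Let $B\subset J$ be an interval, and let $\xi_i$ be the $i$th truncated summand in $\hat\sigma_B^2$. At a change point, $|\xi_i-\sigma_i^2|\le|B|^{1/2}$. At any other index, $y_{i+1}-y_i\sim\mathcal N(\mu_{i+1}-\mu_i,2\sigma_i^2)$ has bounded fourth moment, so
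$$|\mathbb E\xi_i-\sigma_i^2|\le\tfrac12(\mu_{i+1}-\mu_i)^2+C|B|^{-1/2},\qquad\operatorname{Var}\xi_i\le C.$$
The $\xi_i$ are $1$-dependent and $\sum_i(\mu_{i+1}-\mu_i)^2\le C$. Therefore
$$\mathbb E\Big|\hat\sigma_B^2-\frac1{|B|}\sum_{i\in B}\sigma_i^2\Big|\le C(1+q_B)|B|^{-1/2}.$$
Under variance uncertainty, the cap $b_I\le|I|$ gives $\omega_I^2e^{\omega_I^2}\le C\delta^2|I|^{1/4}$. Thus, for nonzero $h\in\{h_I,\tilde h_I\}$,
$$\omega_I^2e^{\omega_I^2}\,\mathbb E|\hat V(h)-V(h)|\le C\delta^2(1+q_{I^*})|I|^{-1/4}.\tag{8}$$
Under known variance the left side is zero.

*Means.* Let $g(z)=\int_0^1e^{\mathrm itz}dt$, so that $\operatorname{Im}g(z)=(1-\cos z)/z$ and $\operatorname{Re}g(z)=\sin(z)/z$. With $V$ in place of $\hat V$, the variable $G_I(h)$ has mean $g(\omega_I\langle h,\mu+\nu\rangle)$. Using $\hat V$ changes $G_I(h)$ by at most $\omega_I^2e^{\omega_I^2/2}|\hat V-V|$, and $|G_I(h)|\le e^{\omega_I^2/2}$ in both versions. The two factors of $F_I$ use disjoint observations and are independent. By (8),
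$$\begin{aligned}\mathbb EF_I={}&\operatorname{Im}g(\omega_I\langle h_I,\mu+\nu\rangle)\,\operatorname{Re}g(\omega_I\langle\tilde h_I,\mu+\nu\rangle)\\&+O\big(\delta^2(1+q_{I^*})|I|^{-1/4}\big).\end{aligned}\tag{9}$$

*Proof of (b).* Suppose $q_{I^*}=0$. Differences within $I^-$ or within $I^+$ are then uncorrelated with $y[I]$, so $\hat V(h_I)$ is independent of $y[I]$. By (7) and (8),
$$\mathbb E\operatorname{Im}G_I(h_I)=\int_0^1\sin(t\omega_I\mu[I])\,\mathbb Ee^{t^2\omega_I^2(\hat V-V)/2}\,dt=\tfrac12\omega_I\mu[I]\{1+O(\delta^2)\}.$$
Likewise $\mathbb E\operatorname{Re}G_I(\tilde h_I)=1+O(\delta^2)$. Fix $\delta$ so small that the right side of (7) is at most one and
$$\mathbb EF_I=\kappa_I\,\omega_I\mu[I]\quad\text{with }\kappa_I\in[1/4,1]\qquad\text{whenever }q_{I^*}=0.\tag{10}$$
If $q_J=0$, this applies to every node. Writing $\mu=f+(\mu-f)$ and using (5), we get
$$\mathbb EF\ge\frac\delta4-\frac{\sqrt3\,\delta}{16}\ge\frac\delta8=:c_1 .$$

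*Proof of (c).* By (5) and (10), the nodes with $q_{I^*}=0$ contribute at most $C$ in absolute value. For the other nodes, (G2) shows that the remainders in (9) sum to at most
$$C\sum_Iq_{I^*}|I|^{-1/4}\le Cq_J .$$
The function $\operatorname{Im}g$ is $1$-Lipschitz, $|\operatorname{Im}g|\le2\psi$ and $|\operatorname{Re}g|\le\varphi$. Also $\varphi(z+z')\le2\varphi(z)$ for $|z'|\le1$. By (7), the main term of (9) is therefore at most
$$\omega_I|\mu[I]|+4\psi(\omega_I\nu[I])\,\varphi(\omega_I\langle\tilde h_I,\nu\rangle)$$
in absolute value. Multiply by $|a_I|\le1$ and sum. The first part is at most $C$ by (5), and the second is at most $Cq_J$ by Lemma 3.

*Proof of (a).* Oddness follows from the definition, and dependence on $J$ alone from (G1). Each partial derivative of $\hat\sigma_B^2$ is $O(|B|^{-3/4})$, so its gradient has norm $O(|B|^{-1/4})$. Hence, almost everywhere,
$$\nabla F=\sum_Ia_Ie^{2\omega_I^2}\big(\alpha_Ih_I+\tilde\alpha_I\tilde h_I+z_I\big),$$
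where $|\alpha_I|,|\tilde\alpha_I|\le1$ and $z_I$ is supported on $I^*$ with $\|z_I\|\le C|I|^{-1/4}$.

The terms in $h_I$ sum to a vector of norm at most $C\sqrt K$, by orthonormality and (6). By (G2) and (6), the terms in $z_I$ from the $j$th size class sum to a vector of norm at most $C2^{-j/4}\sqrt K$, which is summable in $j$.

For the terms in $\tilde h_I$, it suffices to bound the operator norm of their Gram matrix. If $|I'|\le|I|$, then
$$|\langle\tilde h_I,\tilde h_{I'}\rangle|\le\|\tilde h_I\|_\infty\|\tilde h_{I'}\|_1\le C(|I'|/|I|)^{1/2}.$$
The inner product vanishes unless $I'^*$ contains one of the four jumps of $\tilde h_I$. By (G2), each row of the Gram matrix has $O(1)$ nonzero entries in each size class. Its absolute row sums are thus bounded, and so is its operator norm. ∎

### Proof of Theorem 2

Consider a test at level $j$ between $\gamma=\Pi_j\beta$ and some $\gamma'$. By oddness we may assume that $\gamma$ is listed first. With $u=(\gamma-\gamma')/2$,
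$$\|\beta-\gamma\|_*\le\frac{r_j}{46p}\le\frac{\|u\|_*}{23p}.$$
On each of the $M$ windows, Lemma 1 gives $N_J\ge2^j\overline\sigma$ and $N_{J,K}(X(\beta-\gamma))\le N_J/16$. Proposition 2 therefore applies to the rescaled data.

The windows are disjoint, so $\sum_Jq_J<k$. For a sufficiently large absolute $A_0$,
$$\mathbb ET\ge c_1(M-k)-2C_1k\ge c_1M/2 .$$
As a function of the standardized errors, $T$ is Lipschitz with constant $L=C_12^{-j}\sqrt{KM}$. The Gaussian concentration inequality $P(T\le\mathbb ET-s)\le e^{-s^2/(2L^2)}$ gives $P(T\le0)\le e^{-c4^j/p}$.

A grid point has at most $C_p$ opponents at each level, and $\Pi_j\Pi_0=\Pi_j$. Hence $j^*=j(\Pi_0\beta)$ satisfies
$$P(j^*>j)\le C_p\sum_{l\ge j}e^{-c4^l/p}.\tag{11}$$

Suppose that $2r_j\le\|\hat\beta-\beta\|_*<4r_j$ for some $j\ge j^*$. Then $\Pi_j\hat\beta$ and $\Pi_j\beta$ are tested against each other at level $j$. Since $j(\hat\beta)\le j^*$, both win, which is impossible. So $\|\hat\beta-\beta\|_*<2r_{j^*}$, and (11) yields
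$$P\big(\|\hat\beta-\beta\|_*>C_p\overline\sigma t\big)\le e^{-t^2},\qquad t\ge1 .$$
By homogeneity and Lemma 1(a),
$$|\ell^\top w|\le\rho_K(\ell)D_K(Xw)\le\sqrt{2p}\,\rho_K(\ell)\|w\|_*\qquad\text{for all }\ell,w.$$
This proves the first claim. Integrating the tail and applying Theorem 1 gives (2). ∎

### Proof of Corollary 1

For $j\ge0$, put $t_j^2=1+\log\{(j+1)^2/\epsilon\}$. If Assumption 2 holds with $2^j$ groups, let $E_j$ be the confidence interval for $\ell^\top\beta$ given by Theorem 2 with $2^j$ groups and $t=t_j$. Otherwise let $E_j=\mathbb R$. Take the least $j$ for which $\bigcap_{l\ge j}E_l$ is nonempty, and let $\hat L$ be the point of this intersection nearest to zero.

With probability at least $1-\epsilon$, every $E_l$ with $2^l\ge k'$ contains $\ell^\top\beta$. Both $\hat L$ and $\ell^\top\beta$ then lie in $E_{\log_2k'}$, whose length satisfies the stated bound. ∎

### Proof of Corollary 2

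Here the constants may depend on the quantities listed in the statement. Let $r'=r$ under variance uncertainty and $r'=k$ under known variance. Consider a window with $2\le|J|\asymp m$ and a budget $K\asymp k$. At depth $j$ there are at most $2^j$ nodes, and exactly $2^j$ if $2^{j+1}\le|J|$. Each has length of order $m2^{-j}$.

*Lower bound on the error.* By concavity and the cap, $\sum\log(1+b_I)\le C2^j\log(1+r'2^{-j})$, where the sum is over depth $j$. Cauchy–Schwarz at each depth and Minkowski's inequality give
$$\{\mathbb EN_{J,K}(x)^2\}^{1/2}\le Cm^\alpha\sum_{2^j<|J|}2^{j(1-\alpha)}\sqrt{\log(1+r'2^{-j})}\asymp d.\tag{12}$$
For $\alpha\ne1$, the sum is comparable to a single term. This term has $2^j\asymp m$ if $\alpha<1/2$, has $2^j\asymp r$ if $1/2<\alpha<1$, and has $j=0$ if $\alpha>1$. For $\alpha=1$, the sum is of order $\log(er)\sqrt{\log(er')}$.

Partition the sample into $\lceil k/2\rceil$ nearly equal windows. By (12) and Markov's inequality, Proposition 1 applies with $u=c/d$ with probability at least $1-\epsilon/2$. On that event, $R_k(1)\ge c/(4d)$.

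*Upper bound on the error.* There are deterministic feasible budgets with
$$\sum_I\sqrt{\log(1+b_I)}\,|I|^\alpha\ge cd .\tag{13}$$
For $\alpha\ne1$, take $b_I=cr'2^{-j}$ at one depth as specified above, chosen with $2^{j+1}\le|J|$, and $b_I=0$ elsewhere. For $\alpha=1$, take $b_I=cr'4^{-j}$ at every depth $j$.

Every Gaussian variable $\xi$ with $\mathbb E\xi^2>0$ satisfies $P\{|\xi|\le\eta(\mathbb E\xi^2)^{1/2}\}\le C\eta$. By Markov's inequality, with probability at least $1-C\eta$, the nodes with $|x[I]|\le\eta|I|^\alpha$ carry at most half of the sum in (13). In that case $N_{J,K}(x)\ge c\eta d$.

Take $K=Ak$ and split the sample into $2K$ nearly equal windows. By Markov's inequality again, at least $K$ of them satisfy this bound with probability at least $1-C\eta$. Then $D_K(x)\ge c\eta d$. Choosing $\eta$ with $C\eta\le\epsilon/2$ and applying Theorem 2 completes the proof. ∎
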